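# Privacy Limits of Affine Transformations in Cloud-based MPC: The Price of Exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random affine transformations let a plant outsource model predictive control (MPC) to Cloud with little online computation, but several of them have been broken by side-knowledge. We study all one-round mechanisms in which the plant sends an affine function of its state, Cloud solves a strictly convex quadratic program of any size, and the plant decodes affinely. Their privacy depends on whether the input is recovered exactly.

Consider almost any input-constrained problem with $n\ge2$ states and at least $n$ decision variables, and any mechanism that is exact around the region where no constraint binds. From one query, a computationally unbounded Cloud that knows the problem data reduces almost every state to a finite list, even if the key is used only once. If the whole optimizer is recovered at all states, the input bounds are $\pm1$, $n\ge3$ and the horizon exceeds $2n$, then Cloud needs no model and obtains the dynamics up to similarity and a finite list.

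In contrast, for rational data, bounded real states and any positive tolerance, we construct a mechanism that hides the model, cost and state under arbitrary side-knowledge. The guarantee is unconditional if size is unrestricted. If one-way functions exist, it holds against efficient adversaries with size polynomial in the horizon, the bit precision and the security parameter. This is a feasibility result, and its key generation is expensive.

## 1 Introduction

MPC solves an optimization problem at every sampling instant, and a plant with limited hardware can pass this task to Cloud. In doing so it exposes its model, its cost and its current state.

Three classes of remedies are commonly distinguished [1]. The *first* adds noise and offers differential privacy [2], at a price in control performance. The *second* uses homomorphic encryption [3] or garbled circuits [4], and requires the plant to encrypt or otherwise encode a quantized measurement in real time.

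The *third* class masks the problem by a random affine transformation. It was systematized for optimization in [5], developed for linear MPC in [6], and extended to nonlinear MPC in [7] and to higher-dimensional encodings in [8]. It returns the exact optimizer and needs only matrix-vector products online. Its guarantees are usually expressed through uncertainty sets, and [7] regards security under arbitrary side information as too strong a goal for this setting.

Attacks and impossibility results for particular families of transformed linear programs appear in [9, 10]. In control, [11, 12] analyze transformed signals and quadratic programs, and Hosseinalizadeh et al. [1] show that mild side-knowledge defeats a range of transformations for MPC. Time-varying transformations of the dense form are left open in [1]. Since these analyses use the form of the transformation, they do not tell us whether a better one exists, for instance with one-time keys, auxiliary variables and decoy constraints.

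*Contribution.* We address this question without fixing the form of the transformation. The outsourced program need not be equivalent to the original one.

For exact mechanisms we give one attack that covers all key distributions and all dimensions. It uses the places where a crease of the piecewise affine control law ends. Each such place reveals, up to finitely many choices, the direction in which the current state lies. For generic input-constrained problems, an unbounded Cloud obtains a finite list containing the state (Theorem 1) and, under further conditions, the dynamics up to similarity (Theorem 2).

We then show that any positive tolerance removes the obstruction, for rational data and bounded states (Theorem 3). Cloud solves a fixed public quadratic program, and its view can be simulated without any private data. The polynomial-size version assumes one-way functions and an efficient Cloud.

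Creases that end are a known obstruction to representing a function by a ReLU network with one hidden layer [14]. Here they are shown to obstruct privacy. Our construction builds on garbling [15–18] and on the simulation of circuits by linear programs [20]. Its closest predecessor is [19], which gives affine input encodings for garbled circuits over the *integers*. The new step is an affine encoding of a *real* state, decoded correctly at every state by a continuous solver.

*Organization:* Section 2 formulates the problem. Section 3 treats exact mechanisms, Section 4 treats mechanisms with a tolerance, and Section 5 concludes. Proofs are collected in Appendix A.

*Notation:* We write $\operatorname{col}(\cdot)$ for vertical stacking, $\|t\|_{\mathbb Z}$ for the distance from $t$ to the integers, and TV for total variation distance. The secret matrices and vectors of a transformation are bold. A map on a convex set is *piecewise affine* (PWA) if it is continuous and agrees at each point with one of finitely many affine maps, called its *pieces*.

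## 2 Problem formulation

Consider the system $x_{k+1}=Ax_k+Bu_k$, $y_k=Cx_k$, with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The MPC problem has horizon $N$, weights $Q\succeq0$ and $R\succ0$, terminal weight $P\succeq0$, bounds on the inputs, and possibly bounds on the outputs. We collect these data in $\theta$. The dense form is

$$z^*(x)=\arg\min_z\ \tfrac12z^\top Hz+x^\top Fz\quad\text{s.t.}\quad Gz\le W+Ox, \tag{1}$$

where $z=\operatorname{col}(u_0,\dots,u_{N-1})$, and $H\succ0$ and $F$ are recalled in Appendix B. The control law $\kappa(x)$ is the first block of $z^*(x)$. The plant owner, called Plant, operates in an open convex set $\mathcal X$ of feasible states.

**Definition 1 (Affine mechanism).** Before measuring $x$, Plant draws a *key* from a distribution that may depend on $\theta$ in any way. The key consists of $(\mathbf T,\mathbf r,\mathbf D,\mathbf E,\mathbf r_u)$ and a program

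$$\Pi:\qquad \zeta^*(\tilde x)=\arg\min_\zeta\ \tfrac12\zeta^\top\tilde H\zeta+\tilde f(\tilde x)^\top\zeta\quad\text{s.t.}\quad\tilde G\zeta\le\tilde e(\tilde x), \tag{2}$$

with $\tilde H\succ0$ and affine maps $\tilde f,\tilde e$. The program has $M$ variables and $q$ constraints, and all dimensions are arbitrary. Plant sends $\tilde x$, receives $\zeta^*(\tilde x)$ and applies $u$, where

$$\tilde x=\mathbf Tx+\mathbf r,\qquad u=\mathbf D\zeta^*(\tilde x)+\mathbf Ex+\mathbf r_u. \tag{3}$$

The mechanism has *accuracy* $\eta$ if, for every key and every $x\in\mathcal X$, the program is feasible and $\|u-\kappa(x)\|_\infty\le\eta$. It is *exact* if $\eta=0$. □

The definition covers the substitution and constraint permutation of [1, Section 5], with constant or time-varying keys. It also allows auxiliary variables, decoy problems and noise that the decoder removes.

**Standing Assumption 1.** Cloud is honest but curious. It knows the mechanism and observes the *view* $V=(\Pi,\tilde x)$. □

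A *test of size $S$* is a Boolean circuit of size $S$ that reads binary digits of the view. A test of size $\infty$ is any measurable function with values in $\{0,1\}$.

**Definition 2 (Privacy under arbitrary side-knowledge).** A mechanism is $(S,\epsilon)$-*private* on a class of problems if there is a single distribution of dummy views $V^\circ$ with the following property. For every $\theta$ in the class, every $x\in\mathcal X$ and every family of size-$S$ tests $\mathcal A_u$ indexed by the applied input,

$$\big|\Pr[\mathcal A_u(V)=1]-\Pr[\mathcal A_u(V^\circ)=1]\big|\le\epsilon,$$

where $V^\circ$ is independent of $u$. □

The tests may depend on $\theta$, $x$ and $u$. Thus even a Cloud that is told all three cannot distinguish the real view from a dummy.

**Problem 1.** Determine for which accuracies $\eta\ge0$ a private affine mechanism exists. □

## 3 Privacy analysis of exact transformations

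In this section Cloud has unlimited computing power.

### 3.1 Junctions of the control law

Let $g$ be PWA on $\mathcal X$, and let $Z$ be an affine subspace of codimension two. Suppose that distinct hyperplanes $\{\ell_i=0\}$ containing $Z$ cut a ball in $\mathcal X$, centered on $Z$, into sectors on which $g$ is affine.

A loop around $Z$ crosses each hyperplane twice. By continuity, the piece of $g$ changes at each crossing by a constant vector times $\ell_i$. Let $\gamma_i\ell_i$ be the sum of the two changes. Since the loop closes,

$$\textstyle\sum_i\gamma_i\ell_i\equiv0. \tag{4}$$

We call $Z$ a *junction* if some $\gamma_i\ne0$. The nonzero terms $\gamma_1\ell_1,\dots,\gamma_k\ell_k$ are its *data*, and $k$ is its *order*. A crease that passes through $Z$ unchanged has $\gamma_i=0$, whereas one that ends at $Z$ has $\gamma_i\ne0$.

**Lemma 1 (Leakage from a junction).** *Fix a key. Suppose that $g(\xi)-D\zeta^*(\mathbf T\xi+\mathbf r)$ is affine on $\mathcal X$ for some matrix $D$, and that $g$ has a junction $Z$ of order $k$. For all $x\in\mathcal X$ outside finitely many hyperplanes, the following hold.*

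*(i) From the view and the junction data, Cloud forms at most $k2^{4q(M+k)}$ hyperplanes through $Z$, one of which contains $x$.*

*(ii) If $g$ is scalar and $k=3$, then from the view alone Cloud forms a finite set containing $\gamma_2\ell_2(x)/(\gamma_1\ell_1(x))$.*

*Proof.* In Appendix A. ∎

The state need not be near the junction.

**Example 1.** Take $n=m=2$, $N=1$, $A=-2I$, $B=I$, $R=P=\frac14\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and input bounds $\pm1$. The unconstrained optimizer is $x$. Near $(1,\pm1)$, the first input has the pieces $1$, $x_1$ and $x_1+(x_2\mp1)/2$. If $\mathcal X$ contains these two points, every exact mechanism reveals

$$\varrho_\pm=\frac{x_2\mp1}{2(x_1-1)}$$

up to finitely many choices, for almost every $x$. Cloud then computes $x_1=1+1/(\varrho_--\varrho_+)$ and $x_2=(\varrho_++\varrho_-)(x_1-1)$. □

### 3.2 Privacy analysis when Cloud knows $\theta$

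Let $s(x)=W+Ox+GH^{-1}F^\top x$ be the slack of the unconstrained optimizer, and let $\mathcal C=\{x:s(x)\ge0\}$. Put $\Gamma=GH^{-1}G^\top$, and let $d_i$ be the first block of $H^{-1}G_i^\top$, where $G_i$ is row $i$ of $G$. A *ridge* is a face of dimension $n-2$.

**Assumption 1.** We have $n\ge2$, and $\mathcal C$ is a bounded full-dimensional polytope contained in $\mathcal X$. On each ridge of $\mathcal C$, exactly two slacks $s_i,s_j$ vanish identically. For these, $0<\Gamma_{ij}^2<\Gamma_{ii}\Gamma_{jj}$ and $(d_i,d_j)\ne0$. □

We call $(A,B,Q,R,P)$ *generic* if it lies outside the zero set of a suitable nonzero polynomial.

**Proposition 1.** *Suppose that (1) has only input bounds $u_{\min}<0<u_{\max}$, that $Nm\ge n\ge2$, and that $\mathcal C\subset\mathcal X$. Then Assumption 1 holds for generic $(A,B,Q,R,P)$.*

*Proof.* In Appendix A. ∎

**Theorem 1.** *Let Assumption 1 hold, let $\mathcal C$ have $n_r$ ridges, and suppose that Cloud knows $\theta$. For every exact affine mechanism, Cloud forms from a single view a list $\mathcal L(V)$ of at most $\big(4n_r2^{4q(M+4)}\big)^n$ states, and the following hold.*

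*(i) For every key, $x\in\mathcal L(V)$ for all $x\in\mathcal X$ outside finitely many hyperplanes.*

*(ii) There is a null set $\mathcal N$ such that, for every $x\in\mathcal X\setminus\mathcal N$ and all but countably many $x'\in\mathcal X\setminus\mathcal N$, the views at $x$ and $x'$ have TV distance $1$.*

*Proof.* In Appendix A. ∎

By part (ii), no exact mechanism is $(\infty,\epsilon)$-private for such a problem with $\epsilon<1/2$. Likewise, the view is not $(\epsilon,\delta)$-differentially private between nearby states for any $\epsilon<\infty$ and $\delta<1$. This remains true on a small ball around the origin, where no constraint is active.

**Remark 1 (Scope).** Part (i) holds key by key. It therefore covers keys that depend on the past, provided the current state has a density conditional on the key. The list cannot always be reduced to one state, because Plant may submit decoy problems. □

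**Remark 2 (Role of junctions).** Some hypothesis like Assumption 1 is needed. Suppose $\kappa$ is an affine map plus $\sum_jc_j\max(\ell_j,0)$. Plant can send $\tilde x_j=\pm e^{\omega_j}\ell_j(x)$, with independent random signs and $\omega_j$ uniform on $[0,\bar\omega]$, and decode exactly from the values $\max(\tilde x_j,0)$. Off the hyperplanes $\ell_j=0$, two views have TV distance at most $\bar\omega^{-1}\sum_j\big|\ln|\ell_j(x)/\ell_j(x')|\big|$, which tends to zero as $\bar\omega$ grows. □

### 3.3 Privacy analysis when Cloud does not know the model or the cost

The dense-form mechanisms in [1] return all of $z^*$ and are exact at every state. For the problems below, these two properties already expose the dynamics.

**Theorem 2.** *Suppose that the constraints in (1) are $\|z\|_\infty\le1$, that $n\ge3$ and $N\ge2n+1$, and that $(A,B,Q,R,P)$ is generic. Consider any affine mechanism whose decoder returns $z^*(x)$ for all $x\in\mathbb R^n$. From a single view and the numbers $n,m,N$, Cloud forms a finite list with the following property. For every key and all $x$ outside finitely many hyperplanes, the list contains*

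$$\big(H/H_{11},\ F^\top x/H_{11},\ TAT^{-1},\ TB,\ Tx\big)$$

*for some invertible $T$, where $H_{11}$ is the first scalar entry of $H$.*

*Proof.* In Appendix A. ∎

Thus Cloud obtains the unmasked program and the poles of the system up to finitely many choices. Neither key reuse nor stability of $A$ is required.

## 4 Privacy analysis of transformations with a tolerance

The dimensions, the horizon, a precision $b\ge1$ and a security parameter $\lambda\ge1$ are public.

**Assumption 2.** The data $\theta$ are rational and are written with at most $b$ bits. In the norm $\|\cdot\|_\infty$, the number $2^b$ bounds the states in $\mathcal X$, the admissible inputs, and the Lipschitz constant of $\kappa$ on the set of feasible states. □

The gains of $\kappa$ solve linear optimality systems. By Cramer's rule, the Lipschitz condition therefore holds for some $b$ polynomial in $N$ and the bit length of $\theta$. The state itself may be any real vector in $\mathcal X$.

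### 4.1 Privacy mechanism

Let $\mathsf C(w,\pi)$ be a public Boolean circuit. A *garbling* maps the secret $\pi$ randomly to a bit string $\Omega$ and to two $\Lambda$-bit *labels* for each bit of $w$, one per value. Let $\mathrm{Lab}(w)$ be the labels selected by $w$. Two properties are required:

- A public circuit $\mathrm{Ev}$ always satisfies $\mathrm{Ev}(\Omega,\mathrm{Lab}(w))=\mathsf C(w,\pi)$.
- For a public randomized algorithm $\mathrm{Sim}$ and every fixed $(w,\pi)$, the pair $(\Omega,\mathrm{Lab}(w))$ is indistinguishable from $\mathrm{Sim}(\mathsf C(w,\pi))$.

We use two published results.

**(G1)** Every circuit has a garbling, possibly of exponential size, for which these two distributions are identical [17, 18].

**(G2)** Suppose one-way functions secure against polynomial-size circuits exist. Then there is a garbling with $\Lambda=O(\lambda)$ whose algorithms take time polynomial in $\lambda$ and the size of $\mathsf C$. For $\mathsf C$ of polynomial size, polynomial-size circuits distinguish the two distributions with advantage negligible in $\lambda$ [15, 16].

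The difficulty is to give Cloud only the labels selected by the digits of a real number. Plant cannot compute these digits with an affine map. We let the noise in the offset $\mathbf r$ make the selection.

Fix integers $J,\lambda'\ge1$ and $L\ge2$. The *lock* of a bit $\beta$ is the following random affine function of $\tau\in\mathbb R$. For each $\delta\in\{2^{-2},\dots,2^{-L}\}$ and each $\phi\in\{\frac12+\delta,\,1-\delta\}$, it has $4\lambda'$ entries of the form

$$a(\tau-\phi)+\omega+\chi. \tag{5}$$

Each entry has its own $a$, $\omega$ and $\chi$. The $\omega$ are uniform on $[0,\frac34\delta]$ and the $\chi$ are uniform on $\{0,\dots,2^{J+2}-1\}$, all drawn independently. The bits $a\in\{0,1\}$ are uniform subject to their sum over the whole lock being $\beta$ modulo $2$.

**Lemma 2 (Affine lock).** *Let $|\tau|\le2^J$, $\mathcal I=[0,\frac12]+\mathbb Z$ and $\varepsilon=2^{-L-4}$.*

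*(i) If $\operatorname{dist}(\tau,\mathcal I)\le\varepsilon$, then $\beta$ is computed in polynomial time from any entrywise $\varepsilon$-approximation of the lock's value.*

*(ii) If $\operatorname{dist}(\tau,\mathcal I)\ge2^{-L}$, then the lock's values for $\beta=0$ and $\beta=1$ have TV distance at most $2^{-\lambda'}$.*

*Proof.* In Appendix A. ∎

The next lemma turns Cloud's computation into a program of the form (2). It combines the idea of [20] with a median over shifted grids, as in [21].

**Lemma 3 (Circuits as programs).** *Let $p\ge1$. Let $\mathsf D$ be a circuit that maps $K$ multiples of $2^{-p}$ in $[-2^p,2^p)$ to $m$ nonnegative integers. In time polynomial in $K$, $p$ and the size of $\mathsf D$, one can construct an always feasible program (2) with $m$ designated variables and the following property. For $\|\tilde x\|_\infty\le2^{p-1}$, each designated entry of $\zeta^*(\tilde x)$ lies between the least and greatest values that the corresponding output of $\mathsf D$ takes on inputs within $2^{-p}$ of $\tilde x$ entrywise.*

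*Proof.* In Appendix A. ∎

We now define the mechanism. Set

$$\Delta=2^{-(2b+\lambda+3)},\qquad J=3b+2\lambda+7,\qquad L=J+\lambda,\qquad \varepsilon=2^{-L-4}.$$

The circuit $\mathsf C$ takes $w\in\{0,\dots,2^J-1\}^n$ and $\pi=(\theta,\rho,\sigma)$, where $\rho$ and $\sigma$ are integer vectors. By linear programming it finds a feasible state $x'$ with

$$\|x'-\Delta(w-\rho)\|_\infty\le2^{\lambda+1}\Delta, \tag{6}$$

using only $\theta$ and $w-\rho$. It outputs $\lfloor2^{b+1}\kappa(x')\rfloor+\sigma$, or $\sigma$ if there is no such $x'$. This circuit has polynomial size, since linear and convex quadratic programs can be solved exactly in polynomial time [23].

*Key.* Plant draws the following vectors, with independent uniform entries:

- $\rho\in\mathbb Z^n$ with entries in $[2^{J-2},3\cdot2^{J-2})$;
- $\nu\in[0,2^\lambda)^n$;
- $\sigma\in\mathbb Z^m$ with entries in $[2^J,2^{J+1})$.

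It then garbles $\pi$ and draws an independent lock for every bit of every label, with $\lambda'=\lambda+\lceil\log_2(J\Lambda)\rceil$.

*Message.* Put

$$t=x/\Delta+\rho+\nu,\qquad\tau_{ijc}=2^{-j-1}t_i-c/2, \tag{7}$$

for $1\le i\le n$, $0\le j<J$ and $c\in\{0,1\}$. Digit $j$ of $\lfloor t_i\rfloor$ equals $c$ exactly when $\tau_{ijc}\in[0,\frac12)+\mathbb Z$. The locks of the label for "digit $j$ of $w_i$ equals $c$" are evaluated at $\tau_{ijc}$. The message $\tilde x$ consists of $t$, all lock values and the bits of $\Omega$. It is affine in $x$.

*Program.* Let $\mathsf D$ be the circuit that, given an approximation of $\tilde x$, proceeds as follows. It rounds $\Omega$ to bits and sets $w=\lfloor\hat t\rfloor$, where $\hat t$ approximates $t$. It then opens the locks of $\mathrm{Lab}(w)$ and applies $\mathrm{Ev}$. The program $\Pi$ is obtained from Lemma 3 with $p=L+4$.

*Decoding.* Plant applies $u=2^{-b-1}(\zeta^*_{\rm out}-\sigma)$, where $\zeta^*_{\rm out}$ collects the designated entries.

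### 4.2 Privacy analysis

**Theorem 3.** *On the problems satisfying Assumption 2, this affine mechanism has accuracy $2^{-b}$, and its program depends only on the public parameters.*

*(i) With the garbling (G1), it is $\big(\infty,(8n+m)2^{-\lambda}\big)$-private.*

*(ii) Suppose one-way functions secure against polynomial-size circuits exist, and use (G2). If $N$, $b$ and $S$ are polynomially bounded in $\lambda$, the mechanism is $(S,\epsilon)$-private with $\epsilon$ negligible in $\lambda$. The bit size of $\Pi$ and the time to draw a key are polynomial in $N,b,\lambda$, where a uniform real sample counts as one step. After measuring $x$, Plant performs $O(n(b+\lambda)^4)$ additions and multiplications by powers of two.*

*Proof.* In Appendix A. ∎

Theorems 1 and 3(i) answer Problem 1 for rational problems that satisfy Assumption 1 with bounded $\mathcal X$. Against an unbounded Cloud, arbitrarily small $\epsilon$ is attainable *if and only if* $\eta>0$.

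**Corollary 1.** *Run an $(S,\epsilon)$-private mechanism in closed loop for $I$ steps with independent keys. Suppose that the initial state and any disturbances are independent of the keys, and that the state remains in $\mathcal X$. Then a size-$S$ test distinguishes the $I$ views from independent dummies with advantage at most $I\epsilon$. The test may depend arbitrarily on $\theta$ and on the entire state and input trajectory.*

*Proof.* In Appendix A. ∎

**Remark 3 (Cost).** Each key is used once. Drawing it involves garbling a solver, which can be done in advance but costs more than solving (1). The linear cost in $\Pi$ is also very badly scaled. We therefore do not claim that the mechanism is practical. The proof treats the garbling as a black box, so succinct alternatives such as [24, 25] are natural candidates for reducing the cost of a key. □

## 5 Conclusion

We have studied one-round affine mechanisms with a strictly convex solver. Under Assumption 1, exactness confines almost every state to a finite list, whatever the size of the mechanism or the distribution of its keys. For rational data and bounded states, any positive tolerance permits privacy under arbitrary side-knowledge. It remains open whether an exact mechanism can be private against an efficient Cloud, and whether polynomial size can be achieved without a computational assumption.

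## Appendix A. Proofs

*Proof of Lemma 1.* The optimizer of (2) is PWA on the set of feasible parameters [13]. It has one piece $\Phi_a$ for each linearly independent set of constraints, obtained by imposing that set with equality. Cloud knows these pieces, and there are at most $2^q$ of them. It evaluates all of them at $\tilde x$ and forms

$$\mathcal V=\{\Phi_a(\tilde x)-\Phi_{a'}(\tilde x)+\Phi_c(\tilde x)-\Phi_{c'}(\tilde x)\}\subset\mathbb R^M.$$

Let $\mathcal U$ be the family of subspaces spanned by subsets of $\mathcal V$. Then $|\mathcal V|\le2^{4q}$. Since $0\in\mathcal V$, each such subspace is spanned by an $M$-tuple, so $|\mathcal U|\le2^{4qM}$.

The map $\Psi(\xi)=\zeta^*(\mathbf T\xi+\mathbf r)$ is PWA on $\mathcal X$, with pieces $\Phi_a(\mathbf T\xi+\mathbf r)$. For any two distinct pieces, choose a hyperplane containing the set where they agree. Add the hyperplanes used to define the junction. On each open cell of this arrangement in $\mathcal X$, distinct pieces never agree, so by continuity $\Psi$ equals a single piece.

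Move the center of the ball slightly within $Z$, so that it lies only on those hyperplanes of the arrangement that contain $Z$. Denote them by $\{\ell_i=0\}$, $i=1,\dots,k'$, with the junction data first. On a smaller ball, the construction leading to (4) applies to $\Psi$ and gives $w_i\in\mathbb R^M$ with

$$\textstyle\sum_{i\le k'}w_i\ell_i\equiv0,\qquad Dw_i=\gamma_i\ \ (i\le k),\qquad Dw_i=0\ \ (i>k).$$

Each $w_i\ell_i$ is an alternating sum of four pieces, as an identity of affine maps on $\mathbb R^n$. Hence $v_i:=w_i\ell_i(x)$ belongs to $\mathcal V$.

Suppose that $\ell_i(x)\ne0$ for all $i\le k'$. Then $U=\operatorname{span}\{v_i:i>k\}\in\mathcal U$ contains every $w_i$ with $i>k$. Therefore

$$DU=0,\qquad Dv_i=\gamma_i\ell_i(x)\quad(i\le k), \tag{A.1}$$

$$\sum_{i\le k}v_i\frac{\ell_i(\xi)}{\ell_i(x)}\in U\qquad\text{for all }\xi\in\mathbb R^n. \tag{A.2}$$

(i) Cloud enumerates all $(U,v_1,\dots,v_k)\in\mathcal U\times\mathcal V^k$. Call a point *consistent* with a tuple if $\ell_1,\dots,\ell_k$ are nonzero there and (A.1)–(A.2) hold, for some matrix $D$, with that point in place of $x$. The true state is consistent with some tuple.

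Let $x'$ and $x''$ be consistent with the same tuple. Take (A.2) for $x''$ at $\xi=x'$, and apply the matrix $D$ belonging to $x'$. This gives

$$\textstyle\sum_{i\le k}\gamma_i\ell_i(x')^2/\ell_i(x'')=0.$$

Write $\ell_i=\alpha_i\ell_1+\alpha_i'\ell_2$ and $t=\ell_2(x'')/\ell_1(x'')$. Then

$$\sum_{i\le k}\frac{\gamma_i\ell_i(x')^2}{\alpha_i+\alpha_i't}=0.$$

Fix $x'$. Only the term $i=2$ has a pole at $t=0$, so the left side is not identically zero. Clearing denominators shows that it has at most $k-1$ zeros. Thus the points consistent with one tuple lie on at most $k-1$ hyperplanes through $Z$. Cloud lists these hyperplanes for all tuples.

(ii) Put $h_i=\gamma_i\ell_i$, so that $h_1+h_2+h_3\equiv0$. Choose $\xi$ with $h_3(\xi)=0\ne h_1(\xi)$. Then (A.2) yields $v_2-\varrho v_1\in U$ with $\varrho=h_2(x)/h_1(x)$. By (A.1), $v_1\notin U$. Hence $\varrho$ is determined by $(U,v_1,v_2)$, which ranges over a finite set. ∎

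*Proof of Proposition 1.* It suffices to establish three properties:

1. $\operatorname{rank}F=n$.
2. $H^{-1}$ has no zero entry.
3. Any three slacks belonging to different entries of $z$ are linearly independent affine functions.

Indeed, property 1 makes $\mathcal C$ bounded, and the origin is interior to it. The two slacks of one entry never vanish together, and three affine functions vanishing on a ridge are dependent. So by property 3, exactly two slacks vanish on each ridge, and they belong to different entries. Property 2 and $H^{-1}\succ0$ give the remaining conditions.

Each property says that finitely many rational functions of $(A,B,Q,R,P)$ are nonzero, where a rank condition is expressed by a sum of squared minors. One example therefore proves genericity. For distinct positive $\alpha_1,\dots,\alpha_n$ and $c>0$, take

$$A=\operatorname{diag}(\alpha_i^m),\quad B_{ij}=\alpha_i^j,\quad Q=0,\quad R=\tfrac12I,\quad P=\tfrac c2I. \tag{A.3}$$

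The columns of $\mathcal K=[A^{N-1}B\ \cdots\ B]$ are $\operatorname{col}(\alpha_1^e,\dots,\alpha_n^e)$ for $e=1,\dots,Nm$, in some order. Moreover,

$$H=I+c\mathcal K^\top\mathcal K,\qquad F=cA^N\mathcal K.$$

Property 1 follows from the Vandermonde determinant. Property 2 holds for small $c$, since $H^{-1}=I-c\mathcal K^\top\mathcal K+O(c^2)$ and $\mathcal K$ has positive entries.

The unconstrained optimizer is $\mathcal K^\top\xi$ in the coordinates $\xi=-c(I+c\mathcal K\mathcal K^\top)^{-1}A^Nx$. Up to sign, three slacks of different entries thus have a minor with rows $(\bar u_l,\alpha_1^{e_l},\alpha_2^{e_l})$, $l=1,2,3$. Here the bounds $\bar u_l$ are nonzero and the exponents $e_l$ are distinct. The minor consists of six distinct monomials in $\alpha_1,\alpha_2$ with nonzero coefficients. Hence property 3 holds for almost all $\alpha_1,\alpha_2$. ∎

*Proof of Theorem 1.* We first show that each ridge spans a junction of $\kappa$ of order at most four. The two facets meeting in the ridge are given by $s_i$ and $s_j$, so these have independent gradients. At a relative interior point of the ridge, all other slacks are positive. Near this point,

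$$z^*=-H^{-1}(F^\top x+G_i^\top\mu_1+G_j^\top\mu_2),\qquad0\le\mu\ \perp\ \operatorname{col}(s_i,s_j)+\bar\Gamma\mu\ge0,$$

where $\bar\Gamma$ is the principal submatrix of $\Gamma$ on $\{i,j\}$. In the $(s_i,s_j)$-plane, the four active sets occupy the sectors bounded by the rays through

$$(1,0),\qquad(0,1),\qquad-(\Gamma_{ii},\Gamma_{ij}),\qquad-(\Gamma_{ij},\Gamma_{jj}). \tag{A.4}$$

By Assumption 1, these rays lie on four distinct lines. The piece of $\kappa$ therefore changes across only one half of $\{s_i=0\}$, and the change is $\pm d_is_i/\Gamma_{ii}$. The same holds for $j$. As $(d_i,d_j)\ne0$, we have a junction.

By exactness, Lemma 1(i) applies with $g=\kappa$ and $D=\mathbf D$. Over all ridges, Cloud obtains at most $4n_r2^{4q(M+4)}$ hyperplanes. Let $\mathcal L(V)$ consist of the points that are the unique intersection of $n$ of them.

Suppose $x$ avoids the exceptional hyperplanes of the lemma and the facet hyperplanes of $\mathcal C$. For every ridge, Cloud's collection then includes

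$$\{\xi:\ s_i(\xi)/s_i(x)=s_j(\xi)/s_j(x)\}.$$

Let $\xi$ lie on all these hyperplanes. The facets of a polytope are connected through its ridges, so $s_i(\xi)=c\,s_i(x)$ for every facet, with a common $c$.

The facet slacks span all affine functions: their gradients span $\mathbb R^n$, and a positive combination of the slacks is a positive constant. Thus $h(\xi)=c\,h(x)$ for every affine $h$, which forces $c=1$ and $\xi=x$. Some $n$ of the hyperplanes therefore meet exactly in $x$. This proves (i).

For fixed dimensions, the relation $x\in\mathcal L(V)$ is semialgebraic in $x$ and the key, hence measurable. By (i) and Fubini's theorem, there is a null set $\mathcal N$ such that $\Pr_x[x\in\mathcal L(V)]=1$ for $x\in\mathcal X\setminus\mathcal N$. Here $\Pr_x$ refers to the view at state $x$. Fix such an $x$. For every integer $l$,

$$\textstyle\sum_{x'}\Pr_x[x'\in\mathcal L(V),\ |\mathcal L(V)|\le l]\le l.$$

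So only countably many $x'$ have $\Pr_x[x'\in\mathcal L(V)]>0$. For any other $x'\in\mathcal X\setminus\mathcal N$, the event $\{x'\in\mathcal L(V)\}$ has probability $0$ at $x$ and $1$ at $x'$. This proves (ii). ∎

*Proof of Theorem 2.* With $Y_j$ from Appendix B, put

$$\mathcal O=\operatorname{col}\big(2B^\top Y_jA^{j-n-1}\big)_{j=n+2}^{2n+1}.$$

We use the following properties:

- $A$ is invertible and $(A,B)$ is controllable.
- $H$ has no zero entry.
- Any three columns of $F$ are independent.
- $\operatorname{rank}\mathcal O=n$.

They hold in example (A.3) for almost all $\alpha_i$. For the third, a minor of $\mathcal K$ with columns $\operatorname{col}(\alpha_1^{e_l},\alpha_2^{e_l},\alpha_3^{e_l})$ is a nonzero polynomial. For the fourth, block $j$ of $\mathcal O$ is $cB^\top A^{2N-j-n-1}$, and $A$ is symmetric and invertible with $(A,B)$ controllable. Hence the properties are generic.

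Fix scalar indices $i\ne j$, and write $F_l$ for column $l$ of $F$. There is a $\xi$ with $F_i^\top\xi=F_j^\top\xi=0$ and $F_l^\top\xi\ne0$ for all other $l$. Translate any bounded set of states far enough along $\xi$. On the translated set, the derivative of the cost in $z_l$ has constant sign over the box. Thus $z_l^*=\bar z_l:=-\operatorname{sign}(F_l^\top\xi)$ for $l\ne i,j$.

The pair $(z_i^*,z_j^*)$ then solves a two-variable box-constrained program. Its unconstrained optimizer $(p_i,p_j)$ is the affine function of the state defined by

$$H_{ai}p_i+H_{aj}p_j+\textstyle\sum_{l\ne i,j}H_{al}\bar z_l+F_a^\top x=0,\qquad a\in\{i,j\}. \tag{A.5}$$

This function maps onto $\mathbb R^2$ and is invariant under translation along $\xi$. We may therefore choose the bounded set so that every corner $(e,e')\in\{\pm1\}^2$ is attained in its interior.

Let $h=H_{ij}/H_{ii}\ne0$. Near such a corner there are four sectors, as in (A.4). The entry $z_i^*$ equals $e$ on the two sectors where it is saturated. It equals $p_i$ where both variables are free, and $p_i+h(p_j-e')$ where only $z_j$ is saturated. This is a junction of order three. By Lemma 1(ii), Cloud has finitely many candidates for

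$$\varrho_{e,e'}=\frac{h\,(p_j(x)-e')}{p_i(x)-e}.$$

Since

$$\frac1{\varrho_{e,-1}-\varrho_{e,1}}=\frac{p_i(x)-e}{2h},$$

the four ratios determine $h$, $p_i(x)$ and $p_j(x)$.

Doing this for all ordered pairs gives every $H_{ij}/H_{ii}$, and hence $H/H_{11}$ by symmetry of $H$. Cloud also enumerates the signs $\bar z_l$ and obtains $F^\top x/H_{11}$ from (A.5). Only finitely many guesses are made, and only finitely many hyperplanes of states are excluded.

The last step is a realization argument in the manner of [26]. By Appendix B, block rows $n+2,\dots,2n+1$ of $H$ have $\mathcal OA^nB,\dots,\mathcal OB$ as their first $n+1$ block columns. The same rows of $F^\top x$ equal $\mathcal OA^{n+1}x$. By controllability, these block columns span $\operatorname{im}\mathcal O$. Cloud chooses a matrix $\Xi$ with $n$ rows that is injective on this space, so that $T=\Xi\mathcal O/H_{11}$ is invertible.

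Cloud now knows $TA^lB$ for $0\le l\le n$, as well as $TA^{n+1}x$. Controllability determines $TAT^{-1}$, and invertibility of $A$ then determines $Tx$. Guesses for which these steps fail are discarded. ∎

*Proof of Lemma 2.* (i) Let $y$ be an entry (5), and note that $\operatorname{dist}(\phi,\mathcal I)=\delta$ and $\varepsilon\le\delta/16$. If $a=0$, then $\|y-\frac38\delta\|_{\mathbb Z}\le\frac38\delta$. If $a=1$, then

$$\|y-\tfrac38\delta\|_{\mathbb Z}\ge\|\tau-\phi\|_{\mathbb Z}-\tfrac38\delta\ge\tfrac58\delta-\varepsilon.$$

So for $|\hat y-y|\le\varepsilon$, we have $a=1$ exactly when $\|\hat y-\frac38\delta\|_{\mathbb Z}\ge\delta/2$. Summing the recovered bits modulo $2$ gives $\beta$.

(ii) The distance from $\tau$ to $\mathcal I$ lies in $[2^{-L},\frac14]$, and hence in $[\delta/2,\delta]$ for one of the scales $\delta$. For one of the two corresponding $\phi$, we can write $\tau-\phi=l+e$ with $l\in\mathbb Z$, $|l|\le2^{J+1}$ and $|e|\le\delta/2$.

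In each of the $4\lambda'$ entries with this $(\delta,\phi)$, changing $a$ from $0$ to $1$ shifts $\chi$ by $l$ and $\omega$ by $e$. The shifted and unshifted laws have common mass at least $\frac12\cdot\frac13$. Their TV distance is therefore at most $5/6$.

We conclude by the XOR argument of [22]. Let the lock have $K_0$ entries, and let $p_{i,a}$ be the law of entry $i$ given its bit $a$. The laws of the lock for $\beta=0$ and $\beta=1$ differ by the signed measure $2^{1-K_0}\bigotimes_i(p_{i,0}-p_{i,1})$. Their TV distance is thus the product of the entrywise distances, which is at most $(5/6)^{4\lambda'}\le2^{-\lambda'}$. ∎

*Proof of Lemma 3.* We first build a network from affine maps and the operation $\max(\cdot,0)$. Put $\gamma=1/(2K+1)$ and $\operatorname{ramp}(v)=\max(v,0)-\max(v-1,0)$.

Suppose $v\in[0,2^{2p+1})$ has fractional part at most $1-\gamma$. The digits of $\lfloor v\rfloor$ are then computed exactly, for $j=2p,\dots,0$, by

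$$\beta_j=\operatorname{ramp}\big((v-2^j)/\gamma+1\big),\qquad v\leftarrow v-2^j\beta_j.$$

For each $c=0,\dots,2K$, apply this procedure to the $K$ numbers $v=2^p(\tilde x_i+2^p)+c\gamma$. Feed the digits, representing $2^{-p}\lfloor v\rfloor-2^p$, to a copy of $\mathsf D$. Implement its gates by $\mathrm{NOT}(a)=1-a$ and $\mathrm{AND}(a,a')=\max(a+a'-1,0)$.

Each coordinate violates the condition on the fractional part for at most one $c$. So at least $K+1$ of the $2K+1$ copies evaluate $\mathsf D$ exactly, on inputs within $2^{-p}$ of $\tilde x$. Take the entrywise median of all outputs, using a sorting network of minima and maxima. The median lies between outputs of correct copies, and in particular it is nonnegative.

The resulting network has polynomial size and can be written as

$$\bar\zeta_i=\max\big(0,\ a_i^\top\bar\zeta+e_i(\tilde x)\big),\qquad i=1,\dots,M,$$

where $a_i$ is supported on indices below $i$, each $e_i$ is affine, and the medians are among the $\bar\zeta_i$. Let $\alpha\ge1$ bound the absolute entries of all $a_i$, and let $\bar Z\ge1$ bound all $\bar\zeta_i$ for $\|\tilde x\|_\infty\le2^{p-1}$. Both bounds can be chosen with polynomial bit length. Put $\tilde f_i=\bar Z(1+3\alpha)^{M-i}$ and consider

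$$\min_\zeta\ \tfrac12\|\zeta\|_2^2+\tilde f^\top\zeta\quad\text{s.t.}\quad\zeta_i\ge0,\quad\zeta_i\ge a_i^\top\zeta+e_i(\tilde x).$$

The point $\bar\zeta$ is feasible. For each $i$, choose one of its two constraints that is active at $\bar\zeta$, and set $a_i'=0$ or $a_i'=a_i$ accordingly. Stationarity with multipliers on the chosen constraints reads

$$\mu_i=\tilde f_i+\bar\zeta_i+\textstyle\sum_{j>i}\mu_j(a_j')_i.$$

If $0\le\mu_j\le3\tilde f_j$ for all $j>i$, the last sum has modulus at most $3\alpha\sum_{j>i}\tilde f_j\le\tilde f_i$. Since $0\le\bar\zeta_i\le\tilde f_i$, it follows that $0\le\mu_i\le3\tilde f_i$. By backward induction all multipliers are nonnegative, so $\bar\zeta$ is the unique optimizer. ∎

*Proof of Theorem 3.* *Accuracy.* The choice of $J$ gives

$$|x_i|/\Delta+2^\lambda+2\le2^{J-\lambda-2}. \tag{A.6}$$

Hence $2\le t_i\le2^J-2$, $|\tau_{ijc}|\le2^J$ and $\|\tilde x\|_\infty\le2^{J+3}$. Lemmas 2 and 3 therefore apply.

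Give $\mathsf D$ any $\varepsilon$-approximation of $\tilde x$, and let $w=\lfloor\hat t\rfloor$. If digit $j$ of $w_i$ is $c$, then $\tau_{ijc}$ is within $\varepsilon$ of $\mathcal I$. By Lemma 2(i), $\mathsf D$ recovers $\mathrm{Lab}(w)$ and outputs $\mathsf C(w,\pi)$. Moreover,

$$\|\Delta(w-\rho)-x\|_\infty\le(2^\lambda+2)\Delta\le2^{\lambda+1}\Delta.$$

Thus $x$ itself satisfies (6), and the state $x'$ found by $\mathsf C$ obeys $\|x'-x\|_\infty\le2^{\lambda+2}\Delta=2^{-2b-1}$. The Lipschitz bound and the final rounding each contribute an error of at most $2^{-b-1}$. So every such output decodes to within $2^{-b}$ of $\kappa(x)$. By Lemma 3, the same holds for $\zeta^*_{\rm out}$, for every key.

*Privacy.* Fix $\theta$, $x$ and the tests, and now let $w=\lfloor t\rfloor$. We modify the joint law of $(u,V)$ in four steps.

(1) Call $t$ *good* if $\|t_i\|_{\mathbb Z}\ge2^{-\lambda}$ for all $i$. The fractional parts of $t$ are uniform, so this fails with probability at most $2n2^{-\lambda}$.

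For good $t$, every $\varepsilon$-approximation has integer part $w$. Then $u$ equals $\bar u:=2^{-b-1}(\mathsf C(w,\pi)-\sigma)$, which depends only on $\theta$ and $w-\rho$. Also, if $c$ is not digit $j$ of $w_i$, then

$$\operatorname{dist}(\tau_{ijc},\mathcal I)\ge2^{-j-1-\lambda}\ge2^{-L},$$

because the endpoints of $\mathcal I$ correspond to integer values of $t_i$.

Replace $u$ by $\bar u$, and replace the $nJ\Lambda$ bits of the unselected labels by zeros inside their locks. By Lemma 2(ii) and the choice of $\lambda'$, the total TV cost is at most $3n2^{-\lambda}$.

(2) Condition on $(t,\rho,\sigma)$, which fixes $w$, $\pi$, $\bar u$ and the test. The view is now a randomized function of $(\Omega,\mathrm{Lab}(w))$. Replace this pair by $\mathrm{Sim}(\mathsf C(w,\pi))$.

Under (G1) the law is unchanged. Under (G2), sample each lock in advance for both values of its bit, and condition on these samples. Every digit read by the test is then a constant or a function of a single bit of $(\Omega,\mathrm{Lab}(w))$. The test becomes a polynomial-size circuit, so its acceptance probability changes negligibly.

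(3) The argument of $\mathrm{Sim}$ is $2^{b+1}\bar u+\sigma$, and $\sigma$ appears nowhere else. The shift is an integer vector with entries of modulus at most $2^{2b+1}\le2^{J-\lambda}$. Replacing the argument by $\sigma$ costs at most $m2^{-\lambda}$.

(4) The view is now a public randomized function of $t$, while $\bar u$ is a function of $\lfloor x/\Delta+\nu\rfloor$. Replace $x/\Delta+\nu$ by $\lfloor x/\Delta\rfloor+\nu$, at cost at most $n2^{-\lambda}$. Its integer part $l$ and fractional part $\psi$ are then independent, and $\psi$ is uniform on $[0,1)^n$. Conditional on $l$, replacing $t=\rho+l+\psi$ by $\rho+\psi$ costs at most $n2^{-\lambda}$, by (A.6).

The resulting view is independent of the input, and its law depends only on public parameters. We take it as $V^\circ$. The marginal law of the input has changed by at most $2n2^{-\lambda}$ in step (1) and $n2^{-\lambda}$ in step (4). Restoring it brings the total statistical cost to $(8n+m)2^{-\lambda}$.

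*Size.* Under (G2), the circuits $\mathsf C$ and $\mathsf D$ have polynomial size, and so do $\Pi$ and the key. The entries of $\tilde x$ that depend on $x$ are among the $n$ entries of $t$ and the entries of $2nJ\Lambda$ locks, each of length $8(L-1)\lambda'$. Their number is $O(n(b+\lambda)^4)$. Each is a power of two times some $x_i$, plus a precomputed offset. Decoding takes $2m\le2b$ further operations. ∎

*Proof of Corollary 1.* Replace the views by dummies one at a time, starting with the last. When treating step $k$, condition on the initial state, the disturbances, all other keys and the later dummies. Then $x_k$ and the other views are fixed, and the trajectory is a function of $u_k$. The test is therefore a family as in Definition 2, and this replacement changes its acceptance probability by at most $\epsilon$. ∎

## Appendix B. Dense MPC matrices

Partition $H$ into $m\times m$ blocks $H_{[j,l]}$ and $F$ into $n\times m$ blocks $F_{[j]}$, with $1\le j,l\le N$. Put

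$$Y_j=\sum_{i=0}^{N-j-1}(A^\top)^iQA^i+(A^\top)^{N-j}PA^{N-j}.$$

Eliminating the predicted states from the cost gives, as in [1],

$$H_{[j,j]}=2R+2B^\top Y_jB,\qquad H_{[j,l]}=H_{[l,j]}^\top=2B^\top Y_jA^{j-l}B\quad(j>l),\qquad F_{[j]}^\top=2B^\top Y_jA^j.$$
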